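# Stochastic Primal–Dual Optimization with a Finite-Range Quantizer: False Consensus and a Sharp Condition-Number Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The `q-PDGD` method of Sarkar et al. (2026) uses a $b$-bit random quantizer with a bounded range, and its analysis treats this quantizer as unbiased at every iterate. We determine how far convergence survives when out-of-range values are clipped. Consider $n$ agents in dimension $d$, with smooth $\mu$-strongly convex local costs of condition number $\kappa$ and step-sizes $\gamma/(k+1)$. Put $m=\min\{n,d\}$.

If $\kappa>(\sqrt m+1)/(\sqrt m-1)$, then for every connected graph, gains, range and $b$, some quadratic costs trap the agents arbitrarily far from the minimizer with high probability. The minimizer may be the center of the range. At or below this threshold, one bit per coordinate gives almost sure convergence, provided the minimizer is inside the range and the gains satisfy $\beta^2<\alpha\mu$. For large $\gamma$ the squared error is then $O(1/k)$ in probability. Under the same gain condition, a radial compression in place of clipping removes the restrictions on $\kappa$ and on the minimizer. Finally, an example with one concave local cost and Gaussian gradient noise diverges in mean for every choice of bounded messages.

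## 1 Introduction

Primal–dual methods let networked agents minimize a sum of costs whose individual minimizers differ. A dual variable integrates the disagreement between neighbors until it cancels the differences between their gradients. Sarkar et al. (2026) study such a method, `q-PDGD`, with stochastic gradients and randomly rounded messages. They obtain an $O(1/k)$ rate under the restricted secant inequality (RSI), and neighborhood convergence under RSI or the Polyak–Łojasiewicz (PL) inequality. They do not assume a shared minimizer.

Their quantizer is defined on an interval $[l,u]$, and their proofs use its unbiasedness at all times. The algorithm does not keep the iterates in $[l,u]$. The analysis therefore describes an unbounded grid, which has no $b$-bit code. An implementation must handle overflow, and the usual choice is to clip.

Clipping might seem harmless when the minimizer is well inside the range. In one dimension, agents with strongly convex costs cannot all come to rest above the range, because their gradients could not balance there. In two dimensions they can. All agents then transmit the same codeword, observe no disagreement, and freeze their dual variables. We call this *false consensus*, and we find exactly when it occurs. Our main contributions are:

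- **Failure above a threshold.** For $\kappa>\kappa_m:=(\sqrt m+1)/(\sqrt m-1)$, clipped `q-PDGD` fails on strongly convex quadratics, whatever the graph, gains, range and number of bits. Under Gaussian noise and step-sizes $\gamma/(k+1)$, it fails with positive probability even when all agents share a minimizer.
- **Convergence up to the threshold.** For $\kappa\le\kappa_m$, an interior minimizer and $\beta^2<\alpha\mu$, it converges almost surely with these step-sizes, for every $b\ge1$. The threshold is thus exact on every connected graph.
- **The role of the quantizer and of convexity.** Under the same gain condition, a radial compression gives convergence for every $\kappa$ and every minimizer. Under RSI or PL of the sum alone, no bounded messages can guarantee convergence of this update law.

## 2 Related Work

The dynamics behind `q-PDGD` were studied by Kia et al. (2015). Yi et al. (2019) analyze the unquantized iteration under PL, and Li et al. (2026) study the flow through dissipativity. Our convergence proof is also a dissipativity argument. It has to cope with a coupling that can vanish far from consensus.

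Work on quantized networks commonly prevents overflow. Li et al. (2011) and Yi and Hong (2014) use encoders with memory and a time-varying scale. Doan et al. (2021) project the iterates onto a compact set. Dutta and Doan (2024) obtain an $O(1/k)$ rate under random quantization with a shared minimizer. Lower bounds for arbitrary protocols, such as those of Alistarh and Korhonen (2020), count the bits needed to locate a solution. Our examples concern one update law, and they persist however many bits are sent.

The closest results on saturation concern averaging. Lim and Ahn (2017) show that, for scalar integrators with a common output saturation on an undirected graph, consensus depends on whether the initial average lies within the saturation limits. We show that the analogous statement for optimization holds only up to $\kappa_m$. The idea of transmitting a bounded, strictly increasing function of the state appears in Dasarathan et al. (2013), and our radial compression is a vector version of it. Proposition 1 below uses the familiar fact that bounded feedback cannot hold an unstable linear system against unbounded noise (see Nair and Evans, 2004).

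To our knowledge, no earlier work gives a necessary and sufficient condition on the costs for a distributed optimization method to converge through a saturating quantizer.

## 3 Notations & Preliminaries

The norm $\|\cdot\|$ is Euclidean, and bold symbols stack the agents' vectors. The graph has weights $a_{ij}$ and Laplacian $L$ with largest eigenvalue $\rho(L)$. We write $\mathbf L=L\otimes I_d$. For $0<\mu\le L_f$, put

$$
\kappa=\frac{L_f}{\mu},\qquad \delta=\frac{L_f-\mu}{L_f+\mu},\qquad m=\min\{n,d\},\qquad \kappa_m=\frac{\sqrt m+1}{\sqrt m-1},
$$

with $\kappa_1=\infty$. Then $\kappa\le\kappa_m$ if and only if $\delta\le1/\sqrt m$.

We use four standard facts.

- **(F1)** A convex $\phi$ with $\Lambda$-Lipschitz gradient satisfies $\|\nabla\phi(a)-\nabla\phi(a')\|^2\le\Lambda\langle\nabla\phi(a)-\nabla\phi(a'),a-a'\rangle$. If $\phi$ is also strongly convex, its conjugate $\phi^*$ is strongly convex with Lipschitz gradient $(\nabla\phi)^{-1}$.
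- **(F2)** A nonnegative supermartingale satisfies $\mathbb P(\sup_{k\ge K}Y_k\ge t\mid\mathcal F_K)\le Y_K/t$.
- **(F3)** Let $Y_k,Z_k\ge0$ be adapted, with $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k-Z_k+\epsilon_k$ for summable constants $\epsilon_k\ge0$. Then almost surely $Y_k$ converges and $\sum_kZ_k<\infty$ (Robbins and Siegmund, 1971).
- **(F4)** If $a_k\ge0$, $p>1$ and $a_{k+1}\le(1-\frac p{k+1})a_k+\frac C{(k+1)^2}$ for large $k$, then $a_k=O(1/k)$ (Chung, 1954).

## 4 Problem Setup and the Finite-Range `q-PDGD` Algorithm

The $n\ge2$ agents minimize $f=\sum_if_i$ over $\mathbb R^d$. In every problem below, $f$ has a unique minimizer $x^*$. We write $\mathbf x^*=\mathbf 1_n\otimes x^*$ and $F(\mathbf x)=\sum_if_i(x_i)$.

**Random Quantization Model.** Place $2^b$ equally spaced levels on $[l,u]$, including both endpoints, with spacing $\Delta=(u-l)/(2^b-1)$. The quantizer $Q$ rounds each coordinate at random to an adjacent level, without bias. Its variance is at most $\Delta^2/4$ per coordinate, and $Q(l)=l$, $Q(u)=u$.

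**Overflow Model.** Agent $i$ sends $q_i(k)=Q(S(x_i(k)))$, where $S$ maps $\mathbb R^d$ into $[l,u]^d$. Let $o$ be the center of this cube and $R=(u-l)/2$. We consider

$$
S_{\rm clip}(x)_j=\min\{u,\max\{l,x_j\}\},\qquad S_{\rm rad}(x)=o+\frac{x-o}{\sqrt{1+\|x-o\|^2/R^2}}.
$$

The first choice agrees with the quantizer of Sarkar et al. wherever theirs is defined. Both maps are 1-Lipschitz gradients of convex functions. The Jacobian of $S_{\rm rad}$ is everywhere positive definite, so $S_{\rm rad}$ is injective.

### 4.1 Assumptions

**Assumption 1.** The graph is undirected and connected.

**Assumption 2.** Given the history $\mathcal F_k$, the gradient noise satisfies $\mathbb E[\zeta_i(k)\mid\mathcal F_k]=0$ and $\mathbb E[\|\zeta_i(k)\|^2\mid\mathcal F_k]\le\sigma^2$.

**Assumption 3.** Each $f_i$ is $\mu$-strongly convex and has an $L_f$-Lipschitz gradient.

By *Gaussian noise* we mean independent $N(0,\sigma^2I_d/d)$ vectors with $\sigma>0$, independent of the rounding. Assumption 3 implies all the assumptions that Sarkar et al. place on the costs, including RSI and PL.

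### 4.2 The Algorithm

Given gains $\alpha,\beta>0$, a deterministic $\mathbf x(0)$ and $\mathbf v(0)=0$, the agents iterate

$$
\begin{aligned}
\mathbf x(k+1)&=\mathbf x(k)-h_k\big(\alpha\mathbf L\mathbf q(k)+\beta\mathbf v(k)+\nabla F(\mathbf x(k))+\boldsymbol\zeta(k)\big),\\
\mathbf v(k+1)&=\mathbf v(k)+h_k\beta\,\mathbf L\mathbf q(k).
\end{aligned}\tag{1}
$$

Note that $\sum_iv_i(k)=0$ and $\|\mathbf L\mathbf q(k)\|\le\rho(L)\sqrt{nd}\,R$ for all $k$.

## 5 Key Results and Convergence Analysis

We begin with the lower bound. Let $E_M$ be the event that $\liminf_{k}\|x_i(k)-x^*\|\ge M$ for every agent $i$.

**Theorem 1.** *Let Assumptions 1–2 hold, let $S=S_{\rm clip}$, and suppose $\kappa>\kappa_m$. Fix any $\alpha,\beta,l,u,b,\mathbf x(0)$, any $x^*\in\mathbb R^d$, and any $M>0$.*

*(a) Suppose that $h_k=\gamma/(k+1)$ with $\gamma>0$, or that $h_k\equiv h\in(0,2/L_f)$ and $\sigma=0$. For every $\epsilon>0$ there are quadratic costs satisfying Assumption 3, with global minimizer $x^*$, such that $\mathbb P(E_M)\ge1-\epsilon$.*

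*(b) Suppose that $h_k=\gamma/(k+1)$ with $\gamma>0$, and that the noise is Gaussian. There are quadratic costs satisfying Assumption 3, all minimized at $x^*$ and depending only on $n,d,\mu,L_f,x^*$, such that $\mathbb P(E_M)>0$.*

Part (a) applies even if all agents start at $x^*$ and $x^*$ is the center of the range. In part (b) the costs do not depend on the range, so enlarging it does not restore convergence. In both cases the mean-square error stays bounded away from zero.

**Remark 1 (Bits and heterogeneity).** Take $\sigma=0$ and $x_i(0)=x^*=o$. The proof of (a) then traps the agents using local minimizers within distance $CR$ of $x^*$, where $C$ does not depend on $l,u,b$. Hence, for fixed gains and step-sizes and $\kappa>\kappa_m$, handling all local minimizers within distance $D$ of $x^*$ requires $b\ge\log_2(D/\Delta)-O(1)$.

The converse covers two settings:

- **(C)** $S=S_{\rm clip}$, $x^*\in(l,u)^d$ and $\kappa\le\kappa_m$.
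- **(R)** $S=S_{\rm rad}$, with $x^*$ and $\kappa$ arbitrary.

We call the setting *strict* if (R) holds, or if (C) holds with $\kappa<\kappa_m$.

**Theorem 2.** *Let Assumptions 1–3 and either (C) or (R) hold. Let $\beta^2<\alpha\mu$, $b\ge1$ and $h_k=\gamma/(k+1)$. There is $\gamma_0$, depending on the costs, graph, gains and $S$, such that:*

*(a) for every $\gamma>0$, $\mathbf x(k)\to\mathbf x^*$ almost surely;*

*(b) for $\gamma>\gamma_0$, the sequence $k\|\mathbf x(k)-\mathbf x^*\|^2$ is bounded in probability;*

*(c) if also the setting is strict and $\|\zeta_i(k)\|\le\sigma$ almost surely, then $\mathbb E\|\mathbf x(k)-\mathbf x^*\|^2=O(1/k)$ for $\gamma>\gamma_0$.*

For any $\beta$, every sufficiently large $\alpha$ meets both our gain condition and the RSI gain condition of Sarkar et al. Theorems 1 and 2 together give the exact threshold.

**Corollary 1.** *Let Assumptions 1–2 hold, with $\beta^2<\alpha\mu$ and $h_k=\gamma/(k+1)$. Clipped `q-PDGD` converges almost surely to $\mathbf x^*$ for all costs satisfying Assumption 3 with $x^*\in(l,u)^d$ if and only if*

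$$
\kappa\le\frac{\sqrt{\min\{n,d\}}+1}{\sqrt{\min\{n,d\}}-1}.
$$

The threshold does not depend on the edges of the graph, the range or $b$. It is infinite for $d=1$. It is about $5.83$ for $m=2$, $1.92$ for $m=10$, and $1.22$ for $m=100$.

For a constant step-size, we obtain a neighborhood guarantee in time average.

**Theorem 3.** *Let Assumptions 1–3 hold in a strict setting, with $\beta^2<\alpha\mu$. There are $h_0,C>0$, depending on the costs, graph, gains and $S$, such that for $h_k\equiv h\le h_0$ and all $K\ge1$,*

$$
\frac1K\sum_{k<K}\mathbb E\min\{1,\|\mathbf x(k)-\mathbf x^*\|^2\}\le C\left(\frac{\|\mathbf x(0)-\mathbf x^*\|^2+\|\nabla F(\mathbf x^*)\|^2}{hK}+h(\sigma^2+\Delta^2)\right).
$$

Assumption 3 cannot be replaced by RSI or PL of the sum, whatever overflow rule is used.

**Proposition 1.** *Let Assumptions 1–2 hold. Let $f_1(x)=-\frac\epsilon2\|x\|^2$ with $0<\epsilon<L_f$, and let $f_i(x)=\frac{L_f}2\|x\|^2$ for $i\ge2$, so that $f$ is strongly convex. Run (1) with any gains, with constant $h_k$ or $h_k=\gamma/(k+1)$, and with any causal rule for choosing messages in $[l,u]^d$. If the noise is Gaussian, or if $\|x_1(0)\|$ is large enough, then $\mathbb E\|x_1(k)\|\to\infty$.*

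### 5.1 Proof Sketches of Key Results

*Proof Sketch of Theorem 1.* Agents that send the same clipped vector lie in one orthant based at $x^*$, when $x^*$ is inside the range. Vectors in one orthant satisfy $\sum_i\|y_i\|\le\sqrt m\,\|\sum_iy_i\|$, and this is sharp. The curvature can displace each normalized gradient from $y_i$ by $\delta\|y_i\|$. The gradients can therefore balance once $\delta>1/\sqrt m$. We place such a configuration far outside the range and show that it traps the iterates. See Appendices A.1 and A.2.

*Proof Sketch of Theorems 2 and 3.* A linear combination of the primal and dual variables evolves without any message term. We evaluate a convex conjugate at this combination to build a Lyapunov function. Its drift vanishes only when the primal residual is zero and all mean messages agree. The orthant inequality shows that this happens only at the solution. See Appendices A.3–A.5.

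## 6 A Worked Example

Take $n=d=2$, the range $[-1,1]$, and $f_i(x)=\frac12(x-Ty_i)^\top H_i(x-Ty_i)$, where

$$
H_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\quad y_1=\begin{pmatrix}3\\1\end{pmatrix},\qquad H_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\quad y_2=\begin{pmatrix}1\\3\end{pmatrix}.
$$

Both matrices are positive definite, and $H_1y_1=(1,-1)^\top=-H_2y_2$. Hence $x^*=0$.

For $T\ge1$, both local minimizers are clipped to $(1,1)^\top$. With exact gradients, $x_i=Ty_i$, $v_i=0$ is then a fixed point of (1) for all gains, step-sizes and $b$. Each agent remains at distance $\sqrt{10}\,T$ from $x^*$. Under $S_{\rm rad}$ the two mean messages differ, and this fixed point disappears.

## 7 Conclusion

With clipping, an interior minimizer and $\beta^2<\alpha\mu$, diminishing-step `q-PDGD` converges on all smooth strongly convex local costs exactly when $\kappa\le\kappa_m$. Above this threshold no gains or number of bits suffice. Under the same gain condition, radial compression works for every $\kappa$. Under RSI or PL alone, a convergence guarantee with bounded messages needs further assumptions or a different update, such as a projected one.

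We do not know whether the gain condition can be dropped from Theorems 2 and 3. We also leave open whether Theorem 2(c) holds under bounded variance alone.

## Appendix A: Detailed Proofs

Throughout, $\lambda=(L_f+\mu)/2$, so that $[\mu,L_f]=[\lambda(1-\delta),\lambda(1+\delta)]$.

### A.1 Vectors in a Common Orthant

**Lemma 1.** *(a) If $y_1,\dots,y_n\in\mathbb R^d$ lie in one closed orthant, then*

$$
\sum_i\|y_i\|\le\sqrt m\,\Big\|\sum_iy_i\Big\|.
$$

*The inequality is strict if $m\ge2$ and some coordinate is nonzero in every $y_i$.*

*(b) If $\delta>1/\sqrt m$, there are vectors $y_i$ with positive entries and symmetric matrices $\mu I\preceq H_i\preceq L_fI$ such that $\sum_iH_iy_i=0$.*

*Proof.* (a) All inner products $\langle y_i,y_j\rangle$ are nonnegative, so

$$
\Big\|\sum_iy_i\Big\|^2\ge\sum_i\|y_i\|^2\ge\frac1n\Big(\sum_i\|y_i\|\Big)^2.
$$

The first step is strict if some coordinate is nonzero in every $y_i$. Also,

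$$
\sum_i\|y_i\|\le\sum_i\|y_i\|_1=\Big\|\sum_iy_i\Big\|_1\le\sqrt d\,\Big\|\sum_iy_i\Big\|.
$$

Suppose $d\ge2$ and some coordinate is nonzero in every $y_i$. If some $y_i$ has a second nonzero coordinate, the first inequality here is strict. Otherwise all the $y_i$ lie on one axis, and the last inequality is strict.

(b) Split the agents into $m$ nonempty groups of sizes $n_1,\dots,n_m$. For $i$ in group $j$, put $y_i=e_j/n_j+t\mathbf 1_d$, where $e_j$ is the $j$-th unit vector and $t>0$. As $t\to0$,

$$
\delta':=\frac{\|\sum_iy_i\|}{\sum_i\|y_i\|}\longrightarrow\frac{\sqrt m}{m}<\delta.
$$

Fix $t$ with $\delta'<\delta$, and let $a$ be the unit vector along $\sum_iy_i$. Choose a symmetric orthogonal matrix $U_i$ with $U_iy_i=\|y_i\|a$. A Householder reflection or the identity will do.

Set $H_i=\lambda(I-\delta'U_i)$. Its eigenvalues lie in $[\mu,L_f]$, and

$$
\sum_iH_iy_i=\lambda\Big(\sum_iy_i-\delta'\sum_i\|y_i\|\,a\Big)=0.\qquad\blacksquare
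$$

### A.2 Proof of Theorem 1

Take $y_i,H_i$ from Lemma 1(b). Let $\mathbf H=\operatorname{diag}(H_1,\dots,H_n)$, and let $\eta>0$ be the smallest entry of $\mathbf y$. For a large $T$, put $\mathbf x^\circ=\mathbf x^*+T\mathbf y$. Define the quadratic costs by

$$
\nabla F(\mathbf x)=\mathbf H(\mathbf x-\mathbf x^\circ)\ \text{ in (a)},\qquad \nabla F(\mathbf x)=\mathbf H(\mathbf x-\mathbf x^*)\ \text{ in (b)}.
$$

Both have global minimizer $x^*$, because $\sum_iH_iy_i=0$.

Take $T$ so large that $\eta T/2\ge\max\{M,\,u-\min_jx_j^*\}$. Then any $\mathbf x$ within $\eta T/2$ of $\mathbf x^\circ$ has all entries at least $u$, and each of its blocks is at distance at least $M$ from $x^*$.

Choose $K_0$ with $\|I-h_k\mathbf H\|\le1$ for all $k\ge K_0$. Put $\Sigma=\sum_kn\sigma^2h_k^2$, which is finite in all cases.

**The trap.** Fix $K\ge K_0$, and let $\tilde{\mathbf x}$ solve $\nabla F(\tilde{\mathbf x})+\beta\mathbf v(K)=0$. We claim that on the event $\{\|\tilde{\mathbf x}-\mathbf x^\circ\|\le\eta T/4\}$,

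$$
\mathbb P(E_M^c\mid\mathcal F_K)\le\frac{16\,(\|\mathbf x(K)-\tilde{\mathbf x}\|^2+\Sigma)}{\eta^2T^2}.\tag{2}
$$

Define $\mathbf e(K)=\mathbf x(K)-\tilde{\mathbf x}$ and $\mathbf e(k+1)=(I-h_k\mathbf H)\mathbf e(k)-h_k\boldsymbol\zeta(k)$. The process $\|\mathbf e(k)\|^2+\sum_{j\ge k}n\sigma^2h_j^2$ is a nonnegative supermartingale. By (F2), the conditional probability that $\sup_k\|\mathbf e(k)\|>\eta T/4$ is at most the right side of (2).

Suppose that $\sup_k\|\mathbf e(k)\|\le\eta T/4$. We show by induction that $\mathbf x(k)=\tilde{\mathbf x}+\mathbf e(k)$ and $\mathbf v(k)=\mathbf v(K)$ for all $k\ge K$. If this holds at time $k$, then $\mathbf x(k)$ is within $\eta T/2$ of $\mathbf x^\circ$. Every message entry therefore equals $u$, so $\mathbf L\mathbf q(k)=0$. The update (1) then gives the statement at time $k+1$. Hence $E_M$ occurs, which proves (2).

**Part (a).** The matrices $\Phi_K=\prod_{k<K}(I-h_k\mathbf H)$ tend to zero. Let $C_K$ denote constants independent of $T$. The messages are bounded, so $\|\mathbf v(k)\|\le C_K$ for $k\le K$. Consequently,

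$$
\|\tilde{\mathbf x}-\mathbf x^\circ\|=\|\beta\mathbf H^{-1}\mathbf v(K)\|\le C_K.
$$

Unrolling the primal update shows that $\mathbf x(K)-\mathbf x^\circ$ equals $-T\Phi_K\mathbf y$ plus a remainder with second moment at most $C_K$. For large $T$, taking expectations in (2) gives

$$
\mathbb P(E_M^c)\le\frac{32\|\Phi_K\mathbf y\|^2}{\eta^2}+\frac{C_K}{T^2}.
$$

Choose $K$, and then $T$, to make this at most $\epsilon$.

In the setting of Remark 1, the remainder and $\tilde{\mathbf x}-\mathbf x^\circ$ are bounded by $C_KR$, with $C_K$ independent of $l,u,b$. Taking $T$ to be a fixed multiple of $R$ then gives $\|\mathbf e(K)\|\le\eta T/4$. Since $\sigma=0$, the norm $\|\mathbf e(k)\|$ never increases, so the agents are trapped.

**Part (b).** The blocks of $\mathbf H\mathbf y$ sum to zero and the graph is connected. Hence some $\mathbf p$ satisfies $\beta^2\mathbf L\mathbf p=-T\mathbf H\mathbf y$.

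Choose sign vectors $\boldsymbol\tau(k)\in\{\pm1\}^{nd}$, $k\ge1$, so that each entry of the running sum $R\sum_kh_k\boldsymbol\tau(k)$ always steps toward the corresponding entry of $\mathbf p$. Since $\sum_kh_k=\infty$ and $h_k\le\gamma$, there is $K\ge\max\{K_0,1\}$ with

$$
\Big\|R\sum_{k=1}^{K-1}h_k\boldsymbol\tau(k)-\mathbf p\Big\|_\infty\le\gamma R.
$$

Under Gaussian noise, each $\mathbf x(k+1)$ has an everywhere positive density given the past. The following event therefore has positive probability:

- for $1\le k<K$, each entry of $\mathbf x(k)$ lies above $u$ or below $l$, as prescribed by $\boldsymbol\tau(k)$;
- $\|\mathbf x(K)-\mathbf x^\circ\|\le1$.

On this event, $\mathbf L\mathbf q(k)=R\mathbf L\boldsymbol\tau(k)$ for $1\le k<K$. Hence $\|\beta\mathbf v(K)+T\mathbf H\mathbf y\|\le C$, with $C$ independent of $T$ and $K$. It follows that $\tilde{\mathbf x}=\mathbf x^*-\beta\mathbf H^{-1}\mathbf v(K)$ is within $C/\mu$ of $\mathbf x^\circ$. For large $T$, the right side of (2) is at most $1/2$ on this event. Thus $\mathbb P(E_M)>0$. $\blacksquare$

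### A.3 A Lyapunov Function

In Appendices A.3–A.5, the positive constants $c,C$ depend only on the costs, graph, gains and $S$, unless stated otherwise. Define

$$
\mathbf y=\mathbf x-\mathbf x^*,\qquad \mathbf w=\beta\mathbf v+\nabla F(\mathbf x^*),\qquad \mathbf z=(\mathbf y,\mathbf w).
$$

The state $\mathbf z$ lies in the subspace $\sum_iw_i=0$, to which we restrict attention. Let $\mathbf s$ stack the mean messages $S(x_i)$, and put

$$
\mathbf r=\beta\mathbf v+\nabla F(\mathbf x),\qquad \Psi(\mathbf z)=\|\mathbf r\|^2+\mathbf s^\top\mathbf L\mathbf s.
$$

The conditional mean increment of $\mathbf z$ is $h_k\mathbf g(\mathbf z)$, where

$$
\mathbf g(\mathbf z)=(-\mathbf r-\alpha\mathbf L\mathbf s,\ \beta^2\mathbf L\mathbf s).
$$

**Lemma 2.** *Suppose Assumptions 1–3 hold and $\beta^2<\alpha\mu$. There are $h_0>0$ and a function $V$ with Lipschitz gradient, satisfying $c\|\mathbf z\|^2\le V(\mathbf z)\le C\|\mathbf z\|^2$, such that for $h_k\le h_0$ the values $V_k=V(\mathbf z(k))$ obey*

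$$
\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-ch_k\Psi(\mathbf z(k))+Ch_k^2(\sigma^2+\Delta^2).\tag{3}
$$

*Proof.* Put $\theta=\beta^2/\alpha<\mu$ and

$$
G(\mathbf y)=F(\mathbf x^*+\mathbf y)-F(\mathbf x^*)-\langle\nabla F(\mathbf x^*),\mathbf y\rangle-\frac\theta2\|\mathbf y\|^2.
$$

This function is strongly convex, has an $L_f$-Lipschitz gradient, and attains its minimum value $0$ at the origin. Define

$$
V(\mathbf z)=G^*(-\theta\mathbf y-\mathbf w)+\frac\theta2\|\mathbf y\|^2.
$$

The quadratic bounds on $V$ and the Lipschitz continuity of $\nabla V$ follow from (F1).

Let $\boldsymbol\xi=\nabla G^*(-\theta\mathbf y-\mathbf w)$. Then $\nabla G(\boldsymbol\xi)=-\theta\mathbf y-\mathbf w$, and hence $\mathbf r=\nabla G(\mathbf y)-\nabla G(\boldsymbol\xi)$. Since $\theta\alpha=\beta^2$, the derivative of $\theta\mathbf y+\mathbf w$ along $\mathbf g$ is $-\theta\mathbf r$. Therefore

$$
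\langle\nabla V,\mathbf g\rangle=\theta\langle\boldsymbol\xi,\mathbf r\rangle-\theta\langle\mathbf y,\mathbf r+\alpha\mathbf L\mathbf s\rangle=-\theta\langle\mathbf y-\boldsymbol\xi,\mathbf r\rangle-\beta^2\langle\mathbf y,\mathbf L\mathbf s\rangle.
$$

Applying (F1) to $G$ gives $\langle\mathbf y-\boldsymbol\xi,\mathbf r\rangle\ge\|\mathbf r\|^2/L_f$. Applying it to the convex function whose gradient is $S$ gives

$$
\langle\mathbf y,\mathbf L\mathbf s\rangle=\sum_{i<j}a_{ij}\langle x_i-x_j,S(x_i)-S(x_j)\rangle\ge\sum_{i<j}a_{ij}\|S(x_i)-S(x_j)\|^2=\mathbf s^\top\mathbf L\mathbf s.
$$

Thus $\langle\nabla V,\mathbf g\rangle\le-c\Psi$.

Also $\|\mathbf g\|^2\le C\Psi$, because $\|\mathbf L\mathbf s\|^2\le\rho(L)\,\mathbf s^\top\mathbf L\mathbf s$. The increment of $\mathbf z$ has conditional variance at most $Ch_k^2(\sigma^2+\Delta^2)$. Smoothness of $V$ now yields

$$
\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-ch_k\Psi+Ch_k^2(\Psi+\sigma^2+\Delta^2).
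$$

For small $h_0$, the term $Ch_k^2\Psi$ is absorbed, which gives (3). $\blacksquare$

### A.4 Excluding False Consensus

**Lemma 3.** *Let Assumptions 1 and 3 and either (C) or (R) hold. Then $\Psi(\mathbf z)>0$ for $\mathbf z\ne0$, and $\Psi(\mathbf z)\ge c\|\mathbf z\|^2$ near the origin. In a strict setting, $\Psi(\mathbf z)\ge c\min\{\|\mathbf z\|^2,1\}$ for all $\mathbf z$.*

*Proof.* Applying (F1) to $f_i-\frac\mu2\|\cdot\|^2$ and completing the square gives

$$
\|\nabla f_i(x_i)-\nabla f_i(x^*)-\lambda y_i\|\le\lambda\delta\|y_i\|.
$$

Moreover, $\sum_ir_i=\sum_i(\nabla f_i(x_i)-\nabla f_i(x^*))$. Together with the definition of $\mathbf r$, this gives

$$
\Big\|\sum_iy_i\Big\|\le\delta\sum_i\|y_i\|+C\|\mathbf r\|,\qquad \|\mathbf z\|\le C(\|\mathbf y\|+\|\mathbf r\|).\tag{4}
$$

**Near the origin.** In both settings, $S$ has a Lipschitz inverse on a neighborhood of $x^*$. Let $\bar y$ be the average of the $y_i$. For small $\mathbf z$, connectivity gives $\mathbf s^\top\mathbf L\mathbf s\ge c\sum_i\|y_i-\bar y\|^2$. By (4),

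$$
n(1-\delta)\|\bar y\|\le\sum_i\|y_i-\bar y\|+C\|\mathbf r\|.
$$

Since $\delta<1$, these bounds and (4) give $\|\mathbf z\|^2\le C\Psi$.

**Zeros of $\Psi$.** Suppose $\Psi(\mathbf z)=0$. Then $\mathbf r=0$ and all the $S(x_i)$ coincide. If all the $x_i$ coincide, (4) and $\delta<1$ give $\mathbf z=0$. This settles (R), where $S$ is injective. It also settles (C) when the common value lies in $(l,u)^d$.

In the remaining case of (C), consider any coordinate. Either all agents agree in it, or all lie at or beyond the same endpoint. The second alternative holds for at least one coordinate. Because $x^*$ is interior, the $y_i$ lie in one closed orthant, and that coordinate is nonzero in all of them.

For $m\ge2$, Lemma 1(a) and (4) give

$$
\sum_i\|y_i\|<\sqrt m\,\Big\|\sum_iy_i\Big\|\le\sqrt m\,\delta\sum_i\|y_i\|\le\sum_i\|y_i\|,
$$

a contradiction. For $m=1$, the non-strict inequality and $\delta<1$ give the same contradiction.

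**Far from the origin.** Assume a strict setting. By continuity and the previous steps, it suffices to exclude a sequence with $\|\mathbf z\|\to\infty$ and $\Psi(\mathbf z)\to0$.

Along such a sequence $\mathbf r\to0$, so $\|\mathbf y\|\to\infty$ by (4). Pass to a subsequence on which $\mathbf y/\|\mathbf y\|$ tends to a unit vector with blocks $p_i$, and all the $S(x_i)$ tend to a common limit $s$. By (4),

$$
\Big\|\sum_ip_i\Big\|\le\delta\sum_i\|p_i\|.\tag{5}
$$

Under (C), a positive $j$-th entry of any $p_i$ forces $s_j=u$, and a negative one forces $s_j=l$. The $p_i$ therefore lie in one closed orthant. Then (5) contradicts Lemma 1(a), since $\delta<1/\sqrt m$.

Under (R), each nonzero $p_i$ satisfies $s=o+Rp_i/\|p_i\|$. The $p_i$ therefore lie on one ray, and (5) contradicts $\delta<1$. $\blacksquare$

### A.5 Proofs of Theorems 2 and 3

All iterates have finite second moments, because the update grows at most linearly in the state. In the proof of Theorem 2, the constant $C$ may also depend on $\gamma,\sigma,\Delta$ and $\mathbf x(0)$. The constants $c,c_1,c_2$ do not.

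**Theorem 2(a).** Inequality (3) holds for all large $k$. By (F3), almost surely $V_k$ converges and $\sum_kh_k\Psi(\mathbf z(k))<\infty$. Thus $\mathbf z(k)$ is bounded. Since $\sum_kh_k=\infty$, we also have $\Psi(\mathbf z(k))\to0$ along a subsequence. By Lemma 3 and continuity, $\mathbf z(k)\to0$ along that subsequence. The limit of $V_k$ is therefore zero.

**Theorem 2(b).** By Lemma 3, there are a ball $B$ about the origin and $c_1>0$ such that $c\Psi\ge c_1V$ on $B$, where $c$ is the constant in (3). For large $K$ and $k\ge K$, let $A_{K,k}$ be the event that $\mathbf z(j)\in B$ for $K\le j\le k$. These events decrease in $k$. Hence $a_k=\mathbb E[V_k\mathbf 1_{A_{K,k}}]$ satisfies

$$
a_{k+1}\le(1-c_1h_k)a_k+Ch_k^2.
$$

If $c_1\gamma>1$, (F4) gives $a_k\le C_K/k$ for some constant $C_K$. By Markov's inequality,

$$
\mathbb P(kV_k>t)\le\mathbb P\Big(\bigcup_{j\ge K}A_{K,j}^c\Big)+\frac{C_K}t\qquad(k\ge K).
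$$

By part (a), the first term tends to zero as $K\to\infty$. This proves boundedness in probability.

**Theorem 2(c).** The messages are bounded, so $\|\mathbf w(k)\|\le C\log(k+2)$. For $h_k\le1/L_f$, strong convexity and the noise bound give

$$
\|\mathbf y(k+1)\|\le(1-\mu h_k)\|\mathbf y(k)\|+h_k(\|\mathbf w(k)\|+C).
$$

Hence $\|\mathbf z(k)\|\le C\log(k+2)$ almost surely, with a deterministic $C$.

Since $\nabla V$ is Lipschitz and vanishes at the origin, $|V_{k+1}-V_k|\le Ch_k(1+V_k)$. This is at most $1$ for large $k$. Using $e^t\le1+t+t^2$ for $|t|\le1$, together with (3) and Lemma 3, we get

$$
\mathbb E[e^{V_{k+1}-V_k}\mid\mathcal F_k]\le1-3c_2h_k\min\{V_k,1\}+Ch_k^2(1+V_k^2)
$$

for some $c_2>0$.

Now $V_k^2\le\min\{V_k,1\}\max\{1,V_k^2\}$, and $h_k\max\{1,V_k^2\}=O(\log^4k/k)$ uniformly. For large $k$, the right side is therefore at most $1-2c_2h_k\min\{V_k,1\}+Ch_k^2$.

Put $W_k=e^{V_k}-1$, so that $V_k\le W_k\le e^{V_k}\min\{V_k,1\}$. Multiplying by $e^{V_k}$ and taking expectations gives, for large $k$,

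$$
\mathbb EW_{k+1}\le(1-2c_2h_k+Ch_k^2)\,\mathbb EW_k+Ch_k^2\le(1-c_2h_k)\,\mathbb EW_k+Ch_k^2.
$$

If $c_2\gamma>1$, (F4) gives $\mathbb EV_k\le\mathbb EW_k=O(1/k)$. We may take $\gamma_0=\max\{1/c_1,1/c_2\}$ in a strict setting, and $\gamma_0=1/c_1$ otherwise. $\blacksquare$

**Theorem 3.** Take expectations in (3), sum over $k<K$, and divide by $hK$. Then apply Lemma 3 and the bound $V_0\le C(\|\mathbf x(0)-\mathbf x^*\|^2+\|\nabla F(\mathbf x^*)\|^2)$. $\blacksquare$

### A.6 Proof of Proposition 1

Put $p_k=\epsilon x_1(k)-\beta v_1(k)$. By (1),

$$
p_{k+1}=(1+\epsilon h_k)p_k-h_k(\epsilon\alpha+\beta^2)(\mathbf L\mathbf q(k))_1-\epsilon h_k\zeta_1(k).
$$

Choose $B>0$ such that $(\epsilon\alpha+\beta^2)\|(\mathbf L\mathbf q)_1\|\le\epsilon B$ for all possible messages. Jensen's inequality gives

$$
\mathbb E[\|p_{k+1}\|-B\mid\mathcal F_k]\ge(1+\epsilon h_k)(\|p_k\|-B).
$$

The event $A=\{\|p_j\|\ge2B\}$ has positive probability for $j=0$ if $\|x_1(0)\|$ is large, and for $j=1$ if the noise is Gaussian. Iterating the last inequality on $A$ gives

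$$
\mathbb E\|p_k\|\ge\mathbb P(A)\,B\prod_{i=j}^{k-1}(1+\epsilon h_i).
$$

The step-sizes are bounded, so this product grows exponentially in $t_k=\sum_{i<k}h_i$, and $t_k\to\infty$. In contrast, $\|v_1(k)\|\le Ct_k$. Therefore

$$
\epsilon\,\mathbb E\|x_1(k)\|\ge\mathbb E\|p_k\|-\beta Ct_k\longrightarrow\infty.\qquad\blacksquare
$$
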